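# Lambertian shape from shading with singular points: error estimates for a primal-dual discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward-difference discretization, due to Ennaji, Igbida and Nguyen, of the maximization problem behind Lambertian shape from shading, on a square and for a coercive Hamiltonian. Its convergence was known, without a rate, for non-degenerate metrics and zero boundary data. We allow an arbitrary set of points of maximal brightness and arbitrary compatible boundary data, imposed as an inequality. If $k=\sqrt{\mathrm I^{-2}-1}$ is Lipschitz, where $\mathrm I$ is the brightness, the maximum-norm error is $O(|\log h|^{-2})$, and no method based on pixel values has a better worst-case order. For Hölder continuous $k$ the scheme may fail to converge. If $k$ is Lipschitz with level lines of bounded length, the error is $O(h^{2/3})$. It is $O(h|\log h|)$ if, in addition, $\mathrm I\in C^{1,1}$ and the boundary data are strictly compatible. Both rates are attained. For Lipschitz $k$, the discrete flows weighted by $k$ also converge along subsequences.

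**Mathematics Subject Classification.** 49L25, 65N15, 65K10, 49Q22.

**Keywords.** Hamilton–Jacobi equation, shape from shading, Aubry set, non-monotone scheme, error estimates.

## 1. Introduction

The image of a matte surface records, at each pixel, the angle between the normal and the light. Shape from Shading (SfS) asks for the surface. For an orthographic camera, unit albedo and a unit light vector $\boldsymbol\ell=(\ell',\ell_3)\in\mathbb R^2\times(0,1]$, the height $u$ and the brightness $\mathrm I$ are linked by the Hamilton–Jacobi equation
$$H(x,\nabla u):=\mathrm I(x)\sqrt{1+|\nabla u|^2}+\ell'\cdot\nabla u-\ell_3=0.\tag{1.1}$$
Put $k=\sqrt{\mathrm I^{-2}-1}$. For vertical light, (1.1) is the Eikonal equation $|\nabla u|=k$. The equation degenerates on the Aubry set $\mathcal A=\{k=0\}$, where the surface faces the light. Uniqueness then fails, and one usually selects the maximal subsolution [6]. This is the typical situation: under vertical light, every $C^1$ surface with zero boundary values has a point in $\mathcal A$.

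Most of the error analysis for such equations concerns monotone schemes (*cf.* [10, 11], and [16] for SfS). In the degenerate case, Camilli and Grüne [5] regularize the equation and obtain convergence, with an error estimate, under a stability condition. Basti and Camilli [3] treat non-monotone schemes by comparison with a monotone companion. Variational error estimates are known for total variation denoising [18] and for strongly convex problems with a non-degenerate gradient constraint [2]. For the vanishing viscosity approximation with a uniformly convex Hamiltonian, the optimal rate $\varepsilon|\log\varepsilon|$ was found in [7, 8].

We are interested in the method of Ennaji, Igbida and Nguyen [12]. They maximize the sum of the nodal values under a constraint on the forward-difference gradient, using a primal-dual algorithm. Their convergence result ([12], Prop. 3.2) gives no rate, and assumes that $H(x,0)<0$ everywhere and that the boundary datum $g$ vanishes. The degenerate case and the case $g\ne0$ are discussed, without proof, in Remarks 3.4 and 3.5 there. The scheme is not monotone, and we know of no earlier maximum-norm error estimate for it.

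In this paper we prove such estimates, without regularization and with no restriction on $\mathcal A$. We assume that $H$ is coercive, $k$ is Lipschitz and $g$ is compatible, and we impose the boundary condition as $u_h\le g$. For vertical light and $g=0$ this gives exactly the discrete solutions of [12]. Our main result (Thm. 3.6) bounds the error by a constant times
$$\min\Big\{|\log h|^{-2},\ \ h^{\beta}+h|\log h|+\int_\Omega|\nabla k|\,\min(1,h/k)^{\beta}\,dx\Big\}.$$
Here $\beta=2/3$ in general, and $\beta=1$ if $\mathrm I\in C^{1,1}$ and $g$ is strictly compatible. We also identify the limits of the dual variables (Thm. 3.8). Examples show that convergence can fail if $k$ is only Hölder continuous, or if compatible data are imposed as an equality.

The starting point is that the discrete constraint, although not stable under the maximum, is exactly stable under a smoothed maximum of Hopf–Cole type. This replaces monotonicity. We combine it with a mollification at a variable scale and with estimates of Sard type. The qualitative Sard property at this regularity is due to Bates [4], and its role for Aubry sets is developed in [14]. Our degenerate examples adapt Whitney's construction [19].

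Section 2 presents the continuous problem. Section 3 contains the discretization and the convergence results. Section 4 is devoted to examples.

## 2. The maximization problem in the continuous setting

### Notations

Throughout, $\Omega=(0,1)^2$, with centre $x_c$. We write $|E|$ for the Lebesgue measure of a subset of $\mathbb R$ or $\mathbb R^2$, and $\mathcal H^1$ for length. The letters $c,C$ denote positive constants independent of the mesh size.

### 2.1. Assumptions

Let $Z(x)\subset\mathbb R^2$, $x\in\overline\Omega$, be compact convex sets whose support function $\sigma(x,q)=\max_{p\in Z(x)}p\cdot q$ is continuous. Let $d_\sigma(y,x)$ be the infimum of $\int\sigma(\gamma,\dot\gamma)$ over Lipschitz curves from $y$ to $x$ in $\overline\Omega$. A *subsolution* is a Lipschitz function with $\nabla v\in Z$ a.e. The datum $g$ is given on a closed set $D$ with $\partial\Omega\subset D\subset\overline\Omega$.

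We fix $s\in[1,2]$, $\Lambda\ge1$ and $k:\overline\Omega\to[0,\Lambda]$, and assume the following.

**(A1)** $k$ is $\Lambda$-Lipschitz and $\Lambda^{-1}k(x)|q|\le\sigma(x,q)\le\Lambda k(x)|q|$.

**(A2)** If $k(x)>0$ and $|q|=1$, there are vectors $a,b$ with $|a|\le\Lambda$ and $|b|\le\Lambda k(x)$ such that
$$\sigma(x+y,q+\zeta)\le\sigma(x,q)+a\cdot y+b\cdot\zeta+\Lambda k(x)\big(|\zeta|^2+(|y|/k(x))^s\big)$$
whenever $\zeta\in\mathbb R^2$, $|y|\le k(x)$ and $x+y\in\overline\Omega$.

**(A3)** $g$ is *compatible*: $g(x)-g(y)\le d_\sigma(y,x)$ on $D$. If $s>1$, it is *strictly compatible*: $g(x)-g(y)\le(1-\Lambda^{-1})d_\sigma(y,x)$ on $D$.

The datum $g=0$ always satisfies (A3). Subsolutions are characterized by $v(x)-v(y)\le d_\sigma(y,x)$ (see [12], Prop. 2.1). Hence
$$u(x)=\min_{y\in D}\,\big(g(y)+d_\sigma(y,x)\big)$$
is the largest subsolution with $u\le g$ on $D$. It equals $g$ on $D$ and solves
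$$(\mathrm M)\qquad\max\Big\{\int_\Omega v\,dx:\ \nabla v\in Z\text{ a.e.},\ v\le g\text{ on }D\Big\}.$$

**Proposition 2.1.** *Suppose that $|\ell'|<\mathrm I\le1$ on $\overline\Omega$ (coercivity) and that $k=\sqrt{\mathrm I^{-2}-1}$ is Lipschitz. Let $p_0=-\ell'/\ell_3$. Then $Z(x)=\{p:H(x,p_0+p)\le0\}$ satisfies (A1) and (A2) with $s=1$. One can take $s>1$ if $k\in C^{1,s-1}$, and $s=2$ if $\mathrm I\in C^{1,1}$.*

*Proof.* Squaring the inequality $H\le0$ shows that $Z(x)$ is an ellipse, and that $\sigma(x,q)=\Sigma(k(x),q)$ with
$$\Sigma(\kappa,q)=\frac\kappa\Delta\Big(\sqrt{\Delta|q|^2+(1+\kappa^2)(\ell'\cdot q)^2}-\frac\kappa{\ell_3}\,\ell'\cdot q\Big),\qquad\Delta=\ell_3^2-|\ell'|^2\kappa^2>0.$$
The function $\Sigma/\kappa$ is smooth and positive for $0\le\kappa\le\max k$ and $q\ne0$. This gives (A1). Also $\partial_\kappa\Sigma\ge0$, since $Z$ grows when $\mathrm I$ decreases. For $|q|=1$ and $|\kappa'-\kappa|\le C\kappa$ we have
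$$\Sigma(\kappa',q+\zeta)\le\Sigma(\kappa,q)+\partial_\kappa\Sigma\,(\kappa'-\kappa)+\nabla_q\Sigma\cdot\zeta+C\kappa|\zeta|^2+C|\kappa'-\kappa|^2/\kappa .$$
For $|\zeta|\le1/2$ this is Taylor's formula. Otherwise the term $C\kappa|\zeta|^2$ dominates all the others.

It remains to bound $k(x+y)-k(x)$ above by a linear function of $y$ with bounded coefficients, plus $Ck(x)(|y|/k(x))^s$. This is clear in the first two cases. In the last one, use $k^2\in C^{1,1}$ and $k(x+y)-k(x)\le(k^2(x+y)-k^2(x))/(2k(x))$. □

The shift by $p_0$ subtracts $p_0\cdot x$ from $u$ and $g$, and commutes with the discretization below. For oblique light, (A3) is understood after this shift.

### 2.2. Values of a subsolution near the Aubry set

**Lemma 2.2.** *Let $\kappa\ge0$ be $1$-Lipschitz on $\overline\Omega$, and let $f$ be Lipschitz with $|\nabla f|\le\kappa$ a.e. Then, with an absolute constant $C$,*
$$|f(\{\kappa\le t\})|\le C\Big(t+\int_{\{\kappa<2t\}}|\nabla\kappa|\,dx\Big)\qquad(t>0),\tag{2.1}$$
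$$|f(\{\kappa\le t\})|\le C|\log t|^{-2}\qquad(0<t\le1/2).\tag{2.2}$$

*Proof of (2.1).* Extend $f$ and $\kappa$ to $\mathbb R^2$ by composing with the projection onto $\overline\Omega$. Multiply $\min\{1,(2-\kappa/t)^+\}$ by a cut-off which equals $1$ on $\overline\Omega$ and decreases linearly across a thin collar. The product $\chi$ satisfies
$$\int_{\mathbb R^2}|\nabla\chi|\le L:=5+t^{-1}\int_{\Omega\cap\{\kappa<2t\}}|\nabla\kappa|.$$
Let $\tilde\chi$ be a mollification with $|\tilde\chi-\chi|<1/4$. By the coarea formula and Sard's theorem, it has a regular value $\lambda\in(1/4,3/4)$ with $\mathcal H^1(\{\tilde\chi=\lambda\})\le3L$. The bounded smooth open set $U=\{\tilde\chi>\lambda\}$ contains $\overline\Omega\cap\{\kappa\le t\}$, and $\kappa<2t$ on $\overline U$.

Two points of a component $U_i$ of $U$ are joined in $\overline{U_i}$ by a path of length at most $2\mathcal H^1(\partial U_i)$. Indeed, follow the segment between them, and on meeting a boundary curve follow that curve up to its last intersection with the segment. Thus $|f(U_i)|\le4t\,\mathcal H^1(\partial U_i)$. Summing over $i$ gives (2.1).

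*Proof of (2.2).* It suffices to take $t=2^{-N}$. Put $K=\{\kappa\le t\}$ and $\mu(E)=|f(K\cap E)|$, a subadditive set function. For a closed dyadic square $Q$ of side $2^{-j}$, $0\le j<N$, let $\alpha(Q)=\mu(Q)/|Q|$. If $Q$ meets $K$, then $\kappa\le3\cdot2^{-j}$ on $Q$, so $\alpha(Q)\le5$.

Choose $Q$ maximizing $(N-j)^2\alpha(Q)$, and write $M=N-j$ and $\alpha=\alpha(Q)$. Since $N^2\mu(\overline\Omega)\le M^2\alpha$, we have to bound $M\sqrt\alpha$, and may assume $\alpha>0$. Every descendant $Q'$ of $Q$ at depth $i\le M/2$ has $\alpha(Q')\le4\alpha$. By subadditivity, at each such depth at least one eighth of them are *heavy*, meaning $\alpha(Q')\ge\alpha/2$. Let $i_0\ge1$ be the least integer with $100\cdot4^{-i_0}\le\alpha$. Then $\sqrt\alpha\le20\cdot2^{-i_0}$.

Take a heavy square $Q'$ of side $R$ at depth $i\le M/2-i_0$. Put
$$b=2^{-i_0}R\ge t,\qquad W_i=(\kappa/b)\mathbf 1_{\{\kappa\le4b\}}.$$
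Cut $Q'$ into closed horizontal strips of width $b$, and also into vertical ones. Each strip consists of $R/b$ squares of side $b$, so it has $\mu\le4\alpha Rb$. Call a strip *bad* if the integral of $W_i$ over it is at least $b^2/2$. Call it *good* if it meets $K$ and is not bad.

On a good strip, $\kappa<3b$. Otherwise the strip would contain a point where $\kappa=3b$, hence a square of side $b/2$ where $2b\le\kappa\le4b$, and it would be bad. Therefore $\int\kappa<b^3/2$ on a good strip. Some lengthwise segment then has $\int\kappa\le b^2/2$, and $f$ oscillates by at most $7b^2$ on the strip.

If a good vertical strip exists, it crosses all good horizontal ones. So $f$ oscillates by at most $21b^2\le\alpha R^2/4$ on the union of the latter. In every case there is thus a direction in which the union of the good strips has $\mu\le\alpha R^2/4$. As $Q'$ is heavy, there are at least $R/(16b)$ bad strips in that direction. Hence $\int_{Q'}W_i\ge2^{-i_0}|Q'|/32$.

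Summing over the heavy squares gives $\int_QW_i\ge2^{-i_0}|Q|/256$ for $0\le i\le M/2-i_0$. The width $b$ halves when $i$ increases by one, so $\sum_iW_i\le8$ pointwise. Thus $(M/2-i_0)2^{-i_0}\le2048$, and $M\sqrt\alpha\le20M2^{-i_0}\le C$. □

## 3. Discretization

### 3.1. The discrete problems

Let $h=1/n$. Let $\Omega_h$ be the set of points of $h\mathbb Z^2\cap\overline\Omega$ other than $(1,1)$, which belongs to no stencil. Put $\Omega_h'=\Omega_h\cap[0,1)^2$ and $D_h=D\cap\Omega_h$. We assume that the grid resolves $D$:

**(A4)** every point of $D$ is within $\Lambda h$ of $D_h$.

Define $\nabla_hv(x)=\big((v(x+he_i)-v(x))/h\big)_{i=1,2}$ and
$$\mathcal K_h=\{v:\Omega_h\to\mathbb R\ :\ \nabla_hv(x)\in Z(x)\text{ for all }x\in\Omega'_h\}.$$
The elements of $\mathcal K_h$ are Lipschitz, uniformly in $h$. Hence the problem
$$(\mathrm M)_h\qquad\max\Big\{h^2\sum_{\Omega_h}v\ :\ v\in\mathcal K_h,\ v\le g\text{ on }D_h\Big\}$$
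has a solution. We denote by $(\mathrm M)_h^=$ the same problem with $v=g$ on $D_h$. This is the problem of [12], apart from constraints on the last row and column which are void for zero data.

We will also treat $(\mathrm M)_h^=$ in two cases.

**(E1)** $Z(x)=\overline B(0,k(x))$ and $g=0$.

**(E2)** $g$ is the restriction of some $G_1\in C^1(\overline\Omega)$ with $\nabla G_1(x)\in\operatorname{int}Z(x)$ for all $x\in\overline\Omega$.

In case (E1), $\mathcal K_h$ is stable under $v\mapsto v^+$. So the solutions of $(\mathrm M)_h$ are nonnegative, and the two problems have the same solutions. Case (E2) includes zero data with $H(x,0)<0$, as in [12], Proposition 3.2. In case (E2), constants may also depend on $G_1$ and $Z$.

### 3.2. A comparison principle

The set $\mathcal K_h$ is not stable under the maximum. For example, when $Z$ is the unit disc, $\max(x_1,x_2)$ has discrete gradient $(1,1)$ on the diagonal. The following substitute holds.

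**Lemma 3.1.** *Let $\epsilon=4\Lambda^2h$. If $v,v'\in\mathcal K_h$, then $w=\epsilon\log(e^{v/\epsilon}+e^{v'/\epsilon})\in\mathcal K_h$.*

*Proof.* Fix $x\in\Omega_h'$, and put $p=\nabla_hv(x)$, $p'=\nabla_hv'(x)$ and $t=1/(4\Lambda^2)$. With $\lambda=e^{(v(x)-w(x))/\epsilon}\in(0,1)$,
$$(\nabla_hw(x))_i=t^{-1}\log\big(\lambda e^{tp_i}+(1-\lambda)e^{tp_i'}\big).$$
If $k(x)=0$, this vanishes. Otherwise let $\bar p=\lambda p+(1-\lambda)p'$. We have $t|p-p'|\le1$, and $1+z\le e^z\le1+z+z^2$ for $|z|\le1$. It follows that
$$|\nabla_hw(x)-\bar p|\le t\lambda(1-\lambda)|p-p'|^2.$$
For $|q|=1$ and any $\zeta$, (A2) with $y=0$ gives
$$\lambda p\cdot(q+(1-\lambda)\zeta)+(1-\lambda)p'\cdot(q-\lambda\zeta)\le\sigma(x,q)+\Lambda^2\lambda(1-\lambda)|\zeta|^2.$$
The choice $\zeta=2t(p-p')$ yields $q\cdot\bar p+t\lambda(1-\lambda)|p-p'|^2\le\sigma(x,q)$. Therefore $q\cdot\nabla_hw(x)\le\sigma(x,q)$. □

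**Proposition 3.2** (Comparison). *Let $h$ be small. Let $u_h$ solve $(\mathrm M)_h$, or $(\mathrm M)_h^=$ in case (E2). If $v\in\mathcal K_h$ and $v\le g$ on $D_h$, then $v\le u_h+Ch|\log h|$ on $\Omega_h$.*

*Proof.* By Lemma 3.1, $w=\epsilon\log(e^{u_h/\epsilon}+h^4e^{v/\epsilon})$ belongs to $\mathcal K_h$. It satisfies $w\ge u_h$ and $w\ge v-4\epsilon|\log h|$. On $D_h$ we have $w\le g+\epsilon h^4$.

For $(\mathrm M)_h$, the function $w-\epsilon h^4$ is admissible. Optimality of $u_h$ gives $\sum(w-u_h)\le\epsilon h^4\,\#\Omega_h\le Ch^2$. All the terms are nonnegative, so $w\le u_h+Ch^2$, and the claim follows.

In case (E2), let $w'$ equal $g$ on $D_h$ and $w$ elsewhere. Then $u_h\le w'\le w\le w'+\epsilon h^4$, and $\nabla_hw'$ is within $Ch^4$ of $Z$. For small $h$, $Z$ contains a disc of fixed radius around $\nabla_hG_1$. So $(1-C'h^4)w'+C'h^4G_1$ is admissible for a suitable $C'$. Again $\sum(w'-u_h)\le Ch^2$, and we conclude as before. □

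### 3.3. Passing between discrete and continuous subsolutions

Dividing $k$ by $\Lambda$ and enlarging $\Lambda$, we assume here that $k$ is $1$-Lipschitz and $k\le1$. This changes the final bounds only by a constant factor. Set
$$\beta=\frac{2s}{s+2},\qquad\omega_h=\begin{cases}h^\beta&\text{if }s<2,\\ h|\log h|&\text{if }s=2,\end{cases}$$
$$E_h=\min\Big\{|\log h|^{-2},\ \ \omega_h+\int_\Omega|\nabla k|\min(1,h/k)^\beta\,dx\Big\}.\tag{3.1}$$
Note that $h^\beta+h|\log h|\le CE_h$.

Fix a node $x_0$, at which the error will be estimated. Let $r=\operatorname{dist}(\cdot,D\cup\{x_0\})$ if $s>1$, and $r=+\infty$ if $s=1$. Let $\delta>0$ be small. Until it is fixed in Lemma 3.4, constants do not depend on it. For $\bar h=h/\delta^2\le1$, define the functions
$$m=\bar h+\min(k,r),\quad\theta=(\bar h/m)^\beta,\quad\tau=\delta\sqrt\theta,\quad\varepsilon=h/\tau,\quad\xi=6\delta m\theta\,(x_c-x).$$
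The function $m$ is $1$-Lipschitz, $\bar h/m\le\theta\le1$, and $s(1-\beta/2)=\beta$. Therefore
$$h/m\le\tau^2\le\delta\theta\le\tau,\quad|\nabla\varepsilon|\le\varepsilon/m\le\tau,\quad(\varepsilon/m)^s\le\delta\theta,\quad|\xi|/m+|\nabla\xi|\le C\delta\theta.\tag{3.2}$$

Let $\rho$ be the probability density proportional to $((1-|z|^2)^+)^2$. We use the mollifier
$$Sv(x)=\int\rho(z)\,v(\Psi(x,z))\,dz,\qquad\Psi(x,z)=x+\xi(x)+\varepsilon(x)z.$$
Since $\sqrt\rho$ is Lipschitz,
$$|\rho(z')-\rho(z)|\le C\big(\tau\sqrt{\rho(z)}+\tau^2\big)\quad\text{when }|z'-z|=O(\tau).\tag{3.3}$$

For $x\in\overline\Omega$ and $|z|\le1$, the point $\Psi(x,z)$ lies in $\Omega$, at distance at least $2h$ from $\partial\Omega$. To see this, let $d=\operatorname{dist}(x,\partial\Omega)$. For small $\delta$, the point $x+\xi(x)$ is at distance at least $d/2+3\delta m\theta$ from $\partial\Omega$, and $\delta m\theta\ge\delta\bar h\ge h$. If $s=1$, then $\varepsilon=\delta m\theta$. If $s>1$, then $m\le\bar h+d$, so $\varepsilon\le\delta\sqrt{\bar hm}\le\delta m\theta+d/2$.

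On $D\cup\{x_0\}$ we have $\varepsilon=\delta m\theta$ for every $s$. Hence
$$|\Psi(x,z)-x|\le C\bar h^\beta\qquad(x\in D\cup\{x_0\},\ |z|\le1).\tag{3.4}$$

In the next two proofs, $m,\theta,\tau,\varepsilon$ are evaluated at $x$ unless stated otherwise.

**Lemma 3.3.** *Let $k(x)\ge\bar h$ and $|q|=1$. Let $B$ be measurable with $B(0,1)\subset B\subset B(0,2)$. Suppose that $X:B\to\overline\Omega$ and $\Phi:B\to\mathbb R^2$ satisfy*
$$|X(z)-x-\varepsilon z|\le C\delta\theta m,\qquad|\Phi-\rho q|\le C(\tau\sqrt\rho+\tau^2),\qquad\Big|\int_B\Phi-q\Big|\le C\delta\theta.$$
*Then, for small $\delta$, $\int_B\sigma(X,\Phi)\,dz\le(1+C'\delta\theta)\sigma(x,q)$.*

*Proof.* Put $y=X-x$, $\varrho=\rho+\tau^2$ and $\zeta=\Phi/\varrho-q$. Then $\sigma(X,\Phi)=\varrho\,\sigma(x+y,q+\zeta)$. Since $m\le2k(x)$, (3.2) gives $|y|\le k(x)$ and $(|y|/k(x))^s\le C\delta\theta$. Moreover $|\Phi-\varrho q|\le C\tau\sqrt\varrho$, so $\varrho|\zeta|^2\le C\tau^2$. As $\rho$ is even,
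$$\int_B\varrho\le1+C\tau^2,\qquad\Big|\int_B\varrho\,\zeta\Big|\le C\delta\theta,\qquad\Big|\int_B\varrho\,y\Big|\le C\delta\theta k(x).$$
Multiply (A2) by $\varrho$, integrate, and use $k(x)\le\Lambda\sigma(x,q)$. □

Put $\eta=1/(2\Lambda)$. For a grid function $v$ we write $\tilde v$ for its bilinear interpolant. It is only used at distance at least $2h$ from $\partial\Omega$.

**Lemma 3.4.** *There is $\delta>0$, depending only on $\Lambda$, with the following properties.*

*(a) If $v\in\mathcal K_h$, then $|\nabla S\tilde v|\le C(k+\bar h)$ a.e., and $\nabla S\tilde v\in(1+\eta\theta)Z$ a.e. on $\{k\ge\bar h\}$.*

*(b) If $v$ is Lipschitz, $\nabla v\in(1-\eta\theta)Z$ a.e., and $\nabla v=0$ a.e. on $\{k\le2\bar h\}$, then $Sv|_{\Omega_h}\in\mathcal K_h$.*

*Proof.* (a) For a.e. $x$ and every unit vector $q$,
$$q\cdot\nabla S\tilde v(x)=\int\Phi^0(z)\cdot\nabla\tilde v(\Psi(x,z))\,dz,\qquad\Phi^0(z)=\rho(z)\big(q+\partial_q\xi+z\,\partial_q\varepsilon\big).$$
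Let $[y]$ be the node nearest to $y$, and $P(y)=\nabla_hv([y])\in Z([y])$. Then
$$\partial_1\tilde v(y)=\int_{-1/2}^{1/2}P_1\big(y-\tfrac h2e_1+the_2\big)\,dt,$$
and symmetrically for $\partial_2\tilde v$. Consequently
$$q\cdot\nabla S\tilde v(x)=\int_B\Phi(z)\cdot P(\Psi(x,z))\,dz\le\int_B\sigma(X,\Phi)\,dz.$$
Here $B=B(0,1+\tau)$, $X(z)=[\Psi(x,z)]\in\Omega_h'$, and each component $\Phi_i$ is an average of translates of $\Phi_i^0$ by vectors of length at most $h/\varepsilon=\tau$. In particular $\int\Phi=q+\partial_q\xi$.

Since $\Phi$ is bounded and $|X-x|\le m$, (A1) gives the first claim. If $k(x)\ge\bar h$, then (3.2) and (3.3) show that Lemma 3.3 applies. This gives the second claim once $C'\delta\le\eta$.

(b) Let $x\in\Omega_h'$. We consider the points $x'=x+the_i$, $0\le t\le1$. For small $\delta$, all the points $\Psi(x',z')$ with $|z'|\le1$ lie in $\Omega\cap B(x,m/2)$. If $k(x)<\bar h$, this convex set is contained in $\{k\le2\bar h\}$. Then $v$ is constant on it, and $\nabla_hSv(x)=0$.

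Suppose that $k(x)\ge\bar h$. Define $z'=z'(z,x')$ by $\Psi(x',z')=\Psi(x,z)$. By (3.2), $\varepsilon(x)/\varepsilon(x')=1+O(\tau^2)$, and $|z'-z|\le C\tau$ for $|z|\le2$. For small $\delta$, $|z'|\le1$ implies $|z|<2$. Integrating $\partial_iSv$ along $[x,x+he_i]$ and changing variables, we obtain
$$q\cdot\nabla_hSv(x)=\int_B\Phi(z)\cdot\nabla v(X(z))\,dz,$$
where $X=\Psi(x,\cdot)$, $B=\{|z|<2:X(z)\in\Omega\}$ and
$$\Phi(z)=\sum_{i=1}^2q_i\int_0^1\frac{\varepsilon(x)^2}{\varepsilon(x')^2}\,\rho(z')\big(e_i+\partial_i\xi(x')+z'\partial_i\varepsilon(x')\big)\,dt.$$
Returning to the variable $z'$ shows that $\int\Phi=q+O(\delta\theta)$. The other hypotheses of Lemma 3.3 follow from (3.2) and (3.3). Finally $m(X)\le2m$, so $\theta(X)\ge\theta/2$. For $|q|=1$ we get
$$q\cdot\nabla_hSv(x)\le(1-\eta\theta/2)(1+C'\delta\theta)\sigma(x,q)\le\sigma(x,q),$$
provided $C'\delta\le\eta/2$. □

From now on $\delta$ is fixed. The next lemma closes the gap between (a) and (b) by relabelling level sets.

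**Lemma 3.5.** *Let $v$ be Lipschitz, with $|\nabla v|\le C(k+\bar h)$ a.e. and $\nabla v\in(1+\eta\theta)Z$ a.e. on $\{k\ge\bar h\}$. Suppose that $|v-g|\le Ch^\beta$ on $D$. Then, for small $h$, there is $\hat v$ satisfying the hypotheses of Lemma 3.4(b) with $\|\hat v-v\|_\infty\le C'E_h$.*

*Proof.* If $s=1$, let $G=0$. If $s>1$, let $G=\min_{y\in D}(g(y)+(1-2\eta)d_\sigma(y,\cdot))$, which equals $g$ on $D$ by (A3). In both cases $\nabla G\in(1-2\eta)Z$ a.e. Put $f=v-G$ and, with $\sup\emptyset=0$,
$$\Theta(\lambda)=\sup\{\theta(x):f(x)=\lambda\},\qquad v_1=v-\int_0^{f}\Theta(\lambda)\,d\lambda.$$
The chain rule applies, since $\nabla f=0$ a.e. on the preimage of a null set. It gives $\nabla v_1=(1-\Theta(f))\nabla v+\Theta(f)\nabla G$. As $\theta\le\Theta(f)\le1$, we have $\nabla v_1\in(1-\eta\theta)Z$ a.e. on $\{k\ge\bar h\}$, and $|\nabla v_1|\le C(k+\bar h)$ a.e.

Let $Y=v_1(\{k\le2\bar h\})$ and $\hat v=v_1-\int_0^{v_1}\mathbf 1_Y$. Then $\hat v$ satisfies the hypotheses of Lemma 3.4(b), and
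$$\|\hat v-v\|_\infty\le|Y|+\int_{\mathbb R}\Theta.$$

Apply Lemma 2.2 with $\kappa=\max(k,\bar h)$ to constant multiples of $v_1$ and $f$. For $v_1$ it gives $|Y|\le CE_h$. For $f$, the layer-cake formula gives
$$\int_{\mathbb R}\Theta=\int_{\bar h}^\infty|f(\{m\le t\})|\,d\pi(t)\le\int_{\bar h}^\infty\big(|f(\{r\le t\})|+|f(\{k\le t\})|\big)\,d\pi(t),$$
where $d\pi=\beta\bar h^\beta t^{-\beta-1}dt$ is a probability measure on $(\bar h,\infty)$. Both integrands are bounded, and $\int\min(t,1)\,d\pi\le C\omega_h$.

The first integrand vanishes if $s=1$. If $s>1$, it is at most $C(h^\beta+t)$, because $|f|\le Ch^\beta$ on $D$. It therefore contributes at most $C\omega_h$.

By (2.1) and Fubini's theorem, the second integrand contributes at most
$$C\omega_h+C\int_\Omega|\nabla k|\,\pi(\{t>k/2\})\,dx=C\omega_h+C\int_\Omega|\nabla k|\min(1,2\bar h/k)^\beta dx.$$
Using instead (2.2) for $t\le\sqrt{\bar h}$, it contributes at most $C|\log h|^{-2}+C\bar h^{\beta/2}$. These bounds prove the lemma. □

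### 3.4. The rate of convergence

**Theorem 3.6** (Convergence of the discretization). *Assume (A1)–(A4). There are $C,h_0>0$, depending only on $\Lambda$ and $s$, such that for $h\le h_0$ every solution $u_h$ of $(\mathrm M)_h$ satisfies*
$$\max_{\Omega_h}|u_h-u|\le CE_h,$$
*with $E_h$ given by (3.1). The estimate also holds for $(\mathrm M)^=_h$ in case (E1), and in case (E2) with constants depending on the data.*

*Proof.* Fix a node $x_0$. No constant in Section 3.3 depends on it.

*Upper bound.* The functions $u_h$ and $g$ are Lipschitz. By (3.4) and (A4), we have $S\tilde u_h\le g+Ch^\beta$ on $D$ and $S\tilde u_h(x_0)\ge u_h(x_0)-Ch^\beta$. By Lemma 3.4(a), the function $v=\max(S\tilde u_h,u)$ satisfies the hypotheses of Lemma 3.5. The resulting $\hat v$ is a subsolution with $\hat v\le g+CE_h$ on $D$. By maximality of $u$, $\hat v\le u+CE_h$. Hence $u_h(x_0)\le u(x_0)+CE_h$.

*Lower bound.* Apply Lemma 3.5 to $u$. By Lemma 3.4(b), $S\hat u|_{\Omega_h}\in\mathcal K_h$. By (3.4), $|S\hat u-u|\le CE_h$ on $D\cup\{x_0\}$. Proposition 3.2, applied to $S\hat u-CE_h$, gives $u(x_0)\le u_h(x_0)+CE_h$. □

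**Corollary 3.7.** *(a) Under (A1)–(A4), the error is $O(\omega_h)$ if $\min k>0$, or if $t\mapsto\mathcal H^1(\{k=t\})$ is essentially bounded.*

*(b) Consider (1.1) with strictly compatible data and (A4). Let $\mathrm I$ be defined near $\overline\Omega$, with $|\ell'|<\mathrm I\le1$. Whatever the set $\{\mathrm I=1\}$, the error is $O(h^{1-2/j})$ if $\mathrm I\in C^j$ with $j\ge3$. It is $O(h|\log h|)$ if $\mathrm I$ is real analytic.*

*Proof.* (a) The first case is immediate. In the second, the coarea formula bounds the integral in (3.1) by $C\int_0^\Lambda\min(1,h/t)^\beta dt\le C\omega_h$.

(b) The function $k^2$ is nonnegative and $C^2$ near $\overline\Omega$. So $|\nabla k^2|\le Ck$, $k$ is Lipschitz, and we may take $s=2$. By [9], Lemma 1, if $f\in C^j([0,1])$ is nonnegative, then $f^{1/j}$ is absolutely continuous and $\|(f^{1/j})'\|_{L^1}\le C_j\|f\|_{C^j}^{1/j}$. Applying this to $k^2$ on horizontal and vertical segments gives
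$$\int_\Omega|\nabla k|\min(1,h/k)\le\tfrac j2\,h^{1-2/j}\int_\Omega|\nabla k^{2/j}|\le Ch^{1-2/j}.$$

Now let $\mathrm I$ be analytic with $\partial_1\mathrm I\not\equiv0$. Near any point $a$ we can write $\partial_1\mathrm I=(x_2-a_2)^lF$ with $F(\cdot,a_2)\not\equiv0$. Rolle's theorem and compactness then bound the number of monotonicity intervals of $k$ on horizontal segments. The same holds vertically. Integrating along these segments bounds the integral in (3.1) by $C\int_0^\Lambda\min(1,h/t)\,dt\le Ch|\log h|$. □

### 3.5. Convergence of the flows

As in [13], the dual problem involves a measure on $D$. The dual of $(\mathrm M)_h$ is to minimize
$$h^2\sum_{\Omega_h'}\sigma(x,\phi_h)+\sum_{D_h}g\,\nu_h$$
over $\phi_h:\Omega_h'\to\mathbb R^2$ and $\nu_h:D_h\to[0,\infty)$ such that
$$h^2\sum_{\Omega_h'}\phi_h\cdot\nabla_hf+\sum_{D_h}f\,\nu_h=h^2\sum_{\Omega_h}f\quad\text{for every grid function }f.\tag{3.5}$$
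A very negative constant is strictly below $g$, and by (A1) its gradient lies in the relative interior of every $Z(x)$. By Fenchel duality ([15], Cor. 31.2.1), the minimum is attained and equals $h^2\sum u_h$. We identify $\phi_h$ and $\nu_h$ with the measures $h^2\sum\phi_h(x)\delta_x$ and $\sum\nu_h(x)\delta_x$.

A circulation inside $\mathcal A=\{k=0\}$ costs nothing, so the $\phi_h$ themselves need not be bounded. We therefore consider pairs $(\phi,\nu)$, where $\phi$ is a vector Radon measure on $\overline\Omega\setminus\mathcal A$ with $\int k\,d|\phi|<\infty$, and $\nu$ is a finite nonnegative measure on $D$. Such a pair is *admissible* if
$$\int\nabla f\cdot d\phi+\int f\,d\nu=\int_\Omega f\,dx\tag{3.6}$$
for every $f\in C^1(\overline\Omega)$ with $\nabla f=0$ near $\mathcal A$. Its cost is
$$J(\phi,\nu)=\int\sigma\Big(x,\frac{\phi}{|\phi|}\Big)\,d|\phi|+\int g\,d\nu.$$

**Theorem 3.8.** *Assume (A1)–(A4), and let $(\phi_h,\nu_h)$ solve the discrete dual problem. Every sequence $h\to0$ has a subsequence along which $k\phi_h\rightharpoonup k\phi$ and $\nu_h\rightharpoonup\nu$ weakly\* as measures on $\overline\Omega$. The pair $(\phi,\nu)$ minimizes $J$ among admissible pairs, and $J(\phi,\nu)=\int_\Omega u\,dx$.*

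*If $\mathcal A$ is empty, or if $\mathcal A$ is finite and $k\ge c\operatorname{dist}(\cdot,\mathcal A)$, then $\phi$ is finite and (3.6) holds for all $f\in C^1(\overline\Omega)$.*

*Proof.* For $t>0$ let $Y_t=u(\{k\le3t\})$. By (2.2), $|Y_t|\to0$ as $t\to0$. The function $u-\int_0^u\mathbf 1_{Y_t}$ is a subsolution whose gradient vanishes on $\{k\le3t\}$. Given a small $\gamma>0$, multiply it by $1-2\gamma$, compose it with a slight contraction towards $x_c$, mollify, and subtract a constant. We obtain $f\in C^1(\overline\Omega)$ with
$$\nabla f\in(1-\gamma)Z,\qquad\nabla f=0\text{ on }\{k\le2t\},\qquad0\le u-f\le2|Y_t|+C\gamma.$$
Testing (3.6) with $f$ and letting $t,\gamma\to0$ shows that $J\ge\int u$ for every admissible pair.

For small $h$, $f$ is admissible in $(\mathrm M)_h$ and $\nabla_hf=0$ on $\{k\le t\}$. By (3.5),
$$h^2\sum\big(\sigma(x,\phi_h)-\phi_h\cdot\nabla_hf\big)+\sum(g-f)\nu_h=h^2\sum(u_h-f).$$
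Every term on the left is nonnegative. Using Theorem 3.6 and then letting $\gamma\to0$, we find
$$\limsup_{h\to0}\int_{\{k\le t\}}k\,d|\phi_h|\le C|Y_t|.\tag{3.7}$$

Taking $f=1$ in (3.5) bounds $\nu_h$, and the value of the dual problem then bounds $k\phi_h$. We extract weak\* limits. By (3.7), the limit of $k\phi_h$ does not charge $\mathcal A$, so it has the form $k\phi$. For a test function $f$ as in (3.6), $\nabla_hf/k$ converges uniformly to $\nabla f/k$, both being taken as zero near $\mathcal A$. Thus (3.5) passes to the limit.

The integrand $\sigma/k$, set to zero on $\mathcal A$, is lower semicontinuous, and it is convex and positively homogeneous in $q$. Reshetnyak's lower semicontinuity theorem ([1], Thm. 2.38) gives $J(\phi,\nu)\le\lim h^2\sum u_h=\int u$.

Finally, suppose that $\mathcal A$ is finite and $k\ge c\operatorname{dist}(\cdot,\mathcal A)$. Then $|Y_t|\le Ct^2$, and (3.7) gives $|\phi|(\{t/2\le k<t\})\le Ct$. Summing over dyadic $t$ shows that $\phi$ is finite. Any $f\in C^1$ can be made constant near each point of $\mathcal A$ by changing it in arbitrarily small discs, with bounded gradient. Dominated convergence then gives (3.6) for $f$. □

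## 4. Examples

In this section the light is vertical, so $Z(x)=\overline B(0,k(x))$. In Sections 4.1 and 4.2 we take $g=0$, so the results apply to both $(\mathrm M)_h$ and $(\mathrm M)_h^=$.

### 4.1. Degenerate images

**Proposition 4.1.** *Let $D=\partial\Omega$ and $g=0$.*

*(a) For every small $h$ there are $1$-Lipschitz functions $k,k':\overline\Omega\to[0,1]$ which agree at all nodes, and whose maximal subsolutions differ by at least $c|\log h|^{-2}$ at some node.*

*(b) For every $\alpha\in(0,1)$ there is $F\in C^{1,\alpha}(\overline\Omega)$, vanishing on $\partial\Omega$, such that for $k=|\nabla F|$ we have $\limsup_{h\to0}\max_{\Omega_h}|u_h-u|\ge1$.*

*Proof.* We use Hilbert's curve with gaps. Given integers $\gamma_j\ge1$, let $R_0=1$ and $R_j=2R_{j-1}+\gamma_j$. We define a lattice path $\Gamma_j\subset[0,R_j]^2$ from $(0,0)$ to $(R_j,0)$, and a function $f_j$ on its lattice points which increases from $0$ to $4^j$.

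The path $\Gamma_0$ is a single edge. Given $\Gamma_{j-1}$, write $R=R_{j-1}$ and $R'=R+\gamma_j$. In the four corner squares of side $R$, place isometric copies of $\Gamma_{j-1}$ running
$$(0,0)\to(0,R),\quad(0,R')\to(R,R'),\quad(R',R')\to(R_j,R'),\quad(R_j,R)\to(R_j,0).$$
Join consecutive copies by straight links. Let $f_j=f_{j-1}+(i-1)4^{j-1}$ on the $i$th copy, and let $f_j$ be constant on each link.

Suppose that $4^i\le A\min(\gamma_i,R_{i-1})^p$ for $1\le i\le j$, with $A\ge1$ and $p>0$. We claim that
$$|f_j(x)-f_j(y)|\le A|x-y|^p.\tag{4.1}$$
For two points of one copy, this follows by induction. For two points of one link, it is trivial. If $x$ is on a link and $y$ is in an adjacent copy, replace $x$ by their common endpoint. This keeps $f_j(x)$ and does not increase $|x-y|$. In all other cases $|x-y|\ge\min(\gamma_j,R_{j-1})$, and (4.1) follows.

Choose a node $x_*$ such that $x_*+h[0,R_j]^2\subset[1/4,3/4]^2$. Let $\Gamma$ be the path $x_*+h\Gamma_j$, extended horizontally from $x_*$ to the left side of $\Omega$. Transport $f_j$ to its nodes, with the value $0$ on the extension. By the endpoint argument above, the rescaled form of (4.1) holds for all nodes of $\Gamma$.

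We will use Whitney's extension theorem ([17], Ch. VI, Thm. 4). Let $1<p\le2$, and suppose that $|F|\le A$ and $|F(x)-F(y)|\le A|x-y|^p$ on a closed set. Then $F$ has an extension of $C^{1,p-1}$ norm at most $CA$ whose gradient vanishes on that set.

(a) Take $\gamma_j=\lceil2^j/N\rceil$ for $j\le N$, where $N\ge2$ is the largest integer with $3\cdot2^Nh\le1/4$. Then $2^j\le R_j\le3\cdot2^j$, and (4.1) holds with $p=2$ and $A=N^2$.

Set $F=c\,h^2N^{-2}f_N$ at the nodes of $\Gamma$, and $F=0$ on $\partial\Omega$. For a small absolute constant $c$, the Whitney extension makes $k=|\nabla F|$ a $1$-Lipschitz function bounded by $1$. Since $F$ is a subsolution, $u\ge F\ge c'N^{-2}$ at the end of $\Gamma$.

Let $k'=\min(k,\operatorname{dist}(\cdot,\Gamma))$. Its maximal subsolution vanishes on $\Gamma$. The distance from a node to $\Gamma$ is attained at a node of $\Gamma$, where $k=0$. Hence $k'=k$ at all nodes.

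(b) Fix $N$ and the same $\gamma_1,\dots,\gamma_N$. Put $M=R_N$ and $\gamma_{j+N}=M\gamma_j$, so that $R_{j+N}=MR_j$. Define $p$ by $M^p=4^N$. Since $2^N<M\le3\cdot2^N$, we have $1+\alpha<p<2$ for large $N$. By periodicity, (4.1) holds for all $j$ with a single constant $A$.

Take $h_i=M^{-i}/4$ and $x_*=(1/4,1/4)$. The path $\Gamma_{(i+1)N}$ is obtained from $M\Gamma_{iN}$ by replacing each dilated copy of $\Gamma_0$ with a copy of $\Gamma_N$. So the node sets of the extended paths $x_*+h_i\Gamma_{iN}$ increase with $i$, and the values $4^{-iN}f_{iN}$ are consistent. Together with $F=0$ on $\partial\Omega$, they define a function with $|F(x)-F(y)|\le C|x-y|^p$. Extend it to the closure, and then by Whitney's theorem.

The function $k=|\nabla F|$ vanishes at every node of every path. Each edge of a path belongs to the stencil of one of its endpoints, so $u_{h_i}=0$ along the $i$th path. At the common endpoint $(1/2,1/4)$, however, $u\ge F=1$. □

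**Remark 4.2.** By (a), every method that sees only the nodal values of $k$ has worst-case error at least $c|\log h|^{-2}$ on this Lipschitz class. By Theorem 3.6, the scheme of [12] attains this order. By (b), the uniform convergence asserted for degenerate metrics in [12], Remark 3.4, needs a regularity assumption.

### 4.2. The algebraic rates

**Proposition 4.3.** *For each $s\in[1,2]$ there are data satisfying (A1)–(A4), with $g=0$ and $k\ge1$, such that $\max_{\Omega_h}|u_h-u|\ge c\,\omega_h$ for all large even $n$.*

*Proof.* *The case $s=2$.* Take $k=1$ and $D=\overline\Omega\setminus B(x_c,1/4)$, so that $u=(1/4-|x-x_c|)^+$. Let $A_l(v)$ be the mean of $v(x_c+h(i,j))$ over $i,j\ge0$ with $i+j=l$. The weights of Pólya's urn give the identity
$$A_{l+1}(v)-A_l(v)=\frac h{l+1}\sum_{i+j=l}\frac{(i+1,j+1)}{l+2}\cdot\nabla_hv\big(x_c+h(i,j)\big).$$
Let $\varphi(t)=|(t,1-t)|$ and $\bar\varphi=\int_0^1\varphi<1$. For $v\in\mathcal K_h$, the trapezoidal rule yields
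$$A_l(v)-A_{l+1}(v)\le\frac h{l+1}\sum_{i=1}^{l+1}\varphi\Big(\frac i{l+2}\Big)\le h\Big(\bar\varphi-\frac{1-\bar\varphi}{l+1}+\frac C{(l+1)^2}\Big).$$
Sum over $l<L=\lfloor n/4\rfloor$, and compare with $A_0(u)-A_L(u)=hL\bar\varphi+O(h)$. We obtain $2\max|v-u|\ge(1-\bar\varphi)h\log L-Ch$ for every $v\in\mathcal K_h$.

*The case $s<2$.* Write $y=x_1-x_2$. Take $k=1+|y|^s$ and $D=\partial\Omega\cup\{x\in\overline\Omega:x_1+x_2\le1\}$. Put
$$y_0=h^{2/(s+2)},\qquad b=\tfrac14y_0^{s/2-1},\qquad a=1+bh/\sqrt2,$$
so that $bh=y_0^s/4=h^\beta/4$. Let $\psi$ be even, with $\psi(0)=0$ and $\psi'(y)=-b\min(y,2y_0)$ for $y\ge0$. For $v=a(x_1+x_2-1)/\sqrt2+\psi(y)$ we have
$$|\nabla_hv|^2=\frac12\Big(\sqrt2\,a+\frac{\psi(y+h)-2\psi(y)+\psi(y-h)}h\Big)^2+\frac12\Big(\frac{\psi(y+h)-\psi(y-h)}h\Big)^2.$$
If $|y|\le y_0$, this equals $1+2b^2y^2\le1+|y|^s$. Otherwise it is at most $a^2+8b^2y_0^2\le1+y_0^s$. Thus $v\in\mathcal K_h$.

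Here $\mathcal K_h=-\mathcal K_h$. Two applications of Lemma 3.1 therefore give $V\in\mathcal K_h$ with
$$0\le\min(v,1-x_1,1-x_2)-V\le Ch.$$
In particular $V\le0$ on $D_h$. At a node $(t,t)$ with $|t-3/5|\le h$, the diagonal path gives $u\le(2t-1)/\sqrt2$. By Proposition 3.2, at this node
$$u_h-u\ge(a-1)(2t-1)/\sqrt2-Ch|\log h|\ge ch^\beta.\qquad\square$$

### 4.3. Boundary data imposed as an equality

**Proposition 4.4.** *Let $k=1$, $D=\partial\Omega$ and $g=\max(-x_1,x_2-1)$. Then $g$ is compatible and $(\mathrm M)_h^=$ is feasible for every $h$, but its solutions do not converge to $u$.*

*Proof.* The function $\max(-x_1,x_2-1)$ is $1$-Lipschitz, and its discrete gradient is always $(-1,0)$ or $(0,1)$. This proves the first two claims.

Let $v$ be feasible. On the bottom row its horizontal differences equal $-1$, so its vertical differences vanish. By induction on the rows, $v=-x_1$ at all nodes with $x_1+x_2\le1$. Thus $v(x_c)=-1/2$ for even $n$. On the other hand, $\min(x_1,\,1-x_2,\,|x-(1,0)|-1)$ is a subsolution lying below $g$ on $\partial\Omega$. Hence $u(x_c)\ge1/\sqrt2-1>-1/2$. □

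## 5. Conclusions and comments

For a coercive Lambertian Hamiltonian with Lipschitz $k$, the discretization of [12] converges in the maximum norm whatever the Aubry set, provided compatible boundary data are imposed as an inequality. In the primal-dual algorithm, this only replaces the assignment $u\leftarrow g$ on $D_h$ by $u\leftarrow\min(u,g)$. The orders $|\log h|^{-2}$, $h^{2s/(s+2)}$ for $1\le s<2$, and $h|\log h|$ cannot be improved in their respective classes.

Our assumptions include more regularity and convexity than the qualitative result of [12], which allows any continuous non-degenerate metric. The treatment of the Aubry set is two-dimensional. We have not shown that the exponent $1-2/j$ in Corollary 3.7 is optimal, nor that strict compatibility is necessary when $s>1$.
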